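\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbf{P}}\newcommand{\bA}{\mathbf{A}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\beps}{\boldsymbol{\epsilon}}\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}\newcommand{\bPi}{\boldsymbol{\Pi}}
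\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cW}{\mathcal{W}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cK}{\mathcal{K}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\WMS}{\mathcal{W}_{\mathrm{MS}}}
\renewcommand{\hat}{\widehat}\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\kl}{kl}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator*{\argmin}{argmin}

\title{How many candidate models does all-subset averaging need?\\
Sharp limits for fixed candidate sets in orthogonal regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oracle inequalities for least squares model averaging (MA) usually refer to a
candidate model set that is fixed before the response is observed. We determine
how closely MA on such a set can approach the optimal risk of combining all
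subsets of $p$ orthogonal regressors. The errors are Gaussian with known
variance, and both $p$ and the number of candidates $M$ diverge. With weights in
the simplex and no bound on the signal, the minimax risk ratio, optimized over
all sets of $M$ linear subspaces and all data-driven weights, is asymptotic to
$\max\{2\log p,\ p/(2e\log M)\}$. The known optimal ratio $2\log p$ therefore
requires $\log M\ge[1-o(1)]p/(4e\log p)$. For model selection the constant
$1/(2e)$ becomes $1/e$, so averaging $M$ models is asymptotically as good as
selecting among $M^2$. We also find the exact constant when the signal energy is
bounded, and when the positive and negative weights are allowed larger fixed
totals. None of these changes removes the order $p/\log M$. In contrast, for
subset models with hypercube or unrestricted weights, the minimax ratio is
asymptotic to $\max\{2\log p,\ p/M\}$. In that case $[1+o(1)]p/(2\log p)$ models
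are necessary and sufficient for the ratio $2\log p$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Model averaging (MA) replaces the choice of one fitted model by a weighted
combination of several. Its forms include forecast combination
\citep{Bates1969}, Bayesian MA \citep{Hoeting1999}, adaptive mixing
\citep{Yang2001}, and exponential weighting \citep{Leung2006}. For least squares
estimators, the standard method is Mallows MA (MMA), which minimizes an unbiased
risk estimate over the simplex of weights \citep{Hansen2007}. Its theory compares
the estimator with the best convex combination of a given list of $M$ models
\citep{Wan2010,Bellec2018,Zhang2021}. The value of such a guarantee depends on
how good the list is.

\cite{Peng2025} studies both sides of this matter. The first part of that paper
gives finite-sample oracle inequalities for MMA on an arbitrary list. Under
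sub-Gaussian errors, \cite{Peng2026} has since sharpened them to the minimax rate
of convex aggregation. The second part takes as its target the optimal risk of
combining all $2^p$ subsets of $p$ orthogonal regressors. The minimax ratio to
this target is shown to be $[1+o(1)]2\log p$. It is attained by an estimator
called Adap, which combines the $p$ univariate models with weights in $[0,1]^p$.
It is also attained by hard thresholding, a model selection (MS) rule. However,
Adap leaves the simplex, and hard thresholding selects from $2^p$ models. This
leaves two questions about how the two parts fit together.

\emph{Can a fixed list of manageable size stand in for all subsets?} If so, the
oracle inequalities for MMA would turn into guarantees relative to the all-subset
target. Some reductions of this kind are known. A short nested list suffices when
the order of importance of the regressors is essentially known
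\citep{PengLiYang2025}. \cite{Cui2026} ask how much of the all-subset gain a
small collection can retain. Under orthogonality, they show that the relative
excess risk along an oracle path decays inversely with the number of admitted
models, whatever the value of $p$. Their path depends on the unknown mean, and
its empirical version depends on the response. To our knowledge, the best
performance of a list chosen without either kind of information has not been
determined. Such lists include complete subset regressions \citep{Elliott2013}
and random subspace ensembles \citep{Ho1998}.

\emph{What does the weight constraint cost?} Hypercube weights are used by
\cite{Ando2014}, \cite{Zhu2023}, and \cite{Peng2025}. When every subset is a
candidate, selection, simplex weights, and hypercube weights all have minimax
ratio $[1+o(1)]2\log p$. This ratio alone thus cannot tell us whether leaving the
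simplex is necessary, whether Adap needs all of its $p$ models, or whether MA has
a first-order advantage over MS.

\subsection{Contributions}

We answer both questions, with exact leading constants, for orthogonal regressors
and Gaussian errors of known variance as $p$ and $M$ diverge.

First, we give one sparse prior under which every list of $M=e^{o(p)}$ subspaces
performs poorly. The subspaces need not be spanned by regressors. The bound holds
even for the simplex weights that minimize the realized loss, so no improvement
in weight estimation can overcome it.

Second, we construct a list and a Mallows-type estimator that match this bound.
For unbounded signals, the minimax ratio with simplex weights is asymptotic to
$\max\{2\log p,p/(2e\log M)\}$. For MS the second term doubles. A two-dimensional
variational formula gives the constant for signals of bounded energy, and for
weights whose positive and negative parts have larger fixed totals.

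Third, for subset models with hypercube or unrestricted weights, we show that the
minimax ratio is asymptotic to $\max\{2\log p,p/M\}$. Among subset models, the
list used by Adap can therefore be shortened by the factor $2\log p$ at no
first-order cost, and by no larger factor.

\subsection{Other related work}

\emph{Libraries of subspaces.} A single linear estimator is known to be
inefficient on sparse parameter sets \citep{DLM1990}. The balance between the
size of a model list and its approximation power is a main theme of
\cite{Birge2001}. The best approximation by one of $M$ subspaces is measured by
the nonlinear Kolmogorov widths of \cite{Temlyakov1998}. For selection among
subset models with arbitrarily large coefficients, our approximation problem
reduces to covering small sets by larger ones, where counting and random
constructions are classical \citep{Erdos1974}. These arguments do not give a
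lower bound for an average, which can be accurate although each of its members is
poor.

\emph{Convex hulls of random vertices.} Our construction is related to type
covering in rate-distortion theory \citep{Csiszar2011}. It uses the idea of
\cite{Dyer1992} that half-space probabilities, and hence entropy, decide which
points lie in a random $0/1$ polytope. We need exact containment of many points
at once, including points on the boundary of the cube. We obtain it from a
symmetry argument and an $\varepsilon$-net in the sense of \cite{Haussler1987}.

\emph{The advantage of MA over MS.} \cite{PengYang2022} compare the two oracle
risks on a given nested list. On such a list, averaging can at most halve the
selection risk \citep[see Proposition~2 of][]{Cui2026}. The factor two found here
is of a different kind. It compares minimax ratios after the list has been
optimized over all collections of subspaces of a given size.

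\subsection{Organization}

Section~\ref{sec:setup} states the problem. Section~\ref{sec:bounded} treats
selection, the simplex, and its bounded relaxations. Section~\ref{sec:free}
treats hypercube and unrestricted weights, and Section~\ref{sec:discuss}
discusses the scope of the results. All proofs are in the Appendix.

\section{Problem setup}\label{sec:setup}

\subsection{Setup and notation}

We observe $\by=\bmu+\beps\in\R^n$. The following assumption is in force
throughout.

\begin{assumption}\label{ass:main}
The errors satisfy $\beps\sim N(\mathbf 0,\sigma^2\bI)$, with $\sigma^2>0$ fixed
and known. The mean is $\bmu=\sum_{j=1}^p\theta_j\bpsi_j$, where $p\le n$ and
$\bpsi_1,\ldots,\bpsi_p$ are known orthogonal vectors with $\|\bpsi_j\|^2=n$.
\end{assumption}

The loss is $L_n(\hat\bmu,\bmu)\triangleq n^{-1}\|\hat\bmu-\bmu\|^2$, and the
risk $R_n(\hat\bmu,\bmu)$ is its expectation. A candidate model set $\cM$ is a
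finite list of linear subspaces of $\R^n$, with projection matrices $\bP_m$. The
null model $\{\mathbf 0\}$ is allowed. A \emph{subset model} is the span of
$\{\bpsi_j:j\in\mathcal I\}$ for some
$\mathcal I\subseteq[p]\triangleq\{1,\ldots,p\}$. The MA estimator with weights
$\bw$ is
\[
\hat\bmu_{\bw|\cM}\triangleq\bP(\bw)\by,\qquad \bP(\bw)\triangleq\sum_m w_m\bP_m .
\]
The smallest risk of a non-random combination of all $2^p$ subset models is
\citep{Peng2025}
\[
R_n^*(\bmu)\triangleq\sum_{j=1}^p\frac{\theta_j^2\sigma^2/n}{\theta_j^2+\sigma^2/n}.
\]
For a fixed $\tau\in(0,\infty]$, we use the parameter space
\[
\mathbb U_\tau\triangleq\Bigl\{\bmu=\sum_{j=1}^p\theta_j\bpsi_j:\ \|\bmu\|^2\le\tau p\sigma^2\Bigr\}.
\]
Thus $\mathbb U_\infty$ places no restriction on the coefficients. When $p=n$,
the number $\tau$ bounds the signal-to-noise ratio.

Limits are taken as $n\to\infty$, with $p$ and $M$ depending on $n$, and
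$a_n\sim b_n$ means $a_n/b_n\to1$. The indicator vector of a set $S$ is $\one_S$.
Logarithms are natural. For $x,q\in[0,1]$, we write
$\kl(x,q)\triangleq x\log\frac xq+(1-x)\log\frac{1-x}{1-q}$, with the usual
conventions at the boundary.

\subsection{Weight constraints}

Let $\cW$ be the simplex and $\WMS$ the set of its vertices, so that weights in
$\WMS$ describe MS. For fixed $a\ge1$ and $b\ge0$, define
\[
\cW_{a,b}\triangleq\{a\bw'-b\bw'':\ \bw',\bw''\in\cW\}.
\]
In particular, $\cW_{1,0}=\cW$. If the list contains the null model, then
$\cW_{a,b}$ produces exactly the estimators whose positive weights total at most
$a$ and whose negative weights total at most $b$ in absolute value. Adding one
model does not affect our asymptotic results. The hypercube $[0,1]^M$ is not of
this form for any fixed $a$, and it is treated separately.

\subsection{Candidate model sets of limited size}

For a weight constraint $\cV$, define
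\begin{align}
\Gamma_n(M,\cV,\tau)&\triangleq\inf_{|\cM|\le M}\ \sup_{\bmu\in\mathbb U_\tau}
\frac{\min_{\bw\in\cV}R_n(\hat\bmu_{\bw|\cM},\bmu)}{n^{-1}+R_n^*(\bmu)},\label{eq:Gamma}\\
\Lambda_n(M,\cV,\tau)&\triangleq\inf_{|\cM|\le M}\ \inf_{\hat\bw}\ \sup_{\bmu\in\mathbb U_\tau}
\frac{\E L_n(\hat\bmu_{\hat\bw|\cM},\bmu)}{n^{-1}+R_n^*(\bmu)}.\label{eq:Lambda}
\end{align}
Here $\hat\bw$ ranges over all measurable functions of $\by$ with values in
$\cV$. The list $\cM$ may depend on the regressors, on $\sigma^2$, and on $\tau$,
but not on $\by$ or $\bmu$. The denominator is the one used by \cite{Peng2025}.
The quantity $\Gamma_n$ measures the efficiency of the best list, while
$\Lambda_n$ also accounts for estimating the weights.
\begin{description}
\item[Q1.] How do $\Gamma_n$ and $\Lambda_n$ depend on $M$ for simplex weights,
and how large must $M$ be for $\Lambda_n\sim2\log p$?
\item[Q2.] What changes if the simplex is replaced by $\WMS$ or by $\cW_{a,b}$?
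\item[Q3.] How many subset models are needed with hypercube or unrestricted
weights?
\end{description}

\section{Weights of bounded total size}\label{sec:bounded}

In this section, $\cV$ is either $\WMS$ or $\cW_{a,b}$ with fixed $a\ge1$ and
$b\ge0$.

\subsection{A variational constant}

For $\rho>0$, define the compact convex sets
\[
\cC_\rho\triangleq\{(x,q)\in[0,1]^2:\kl(x,q)\le\rho\},\qquad
\cK_\rho\triangleq a\,\cC_\rho-b\,\cC_\rho,
\]
where the second is a Minkowski combination. In the proofs, $x$ is the fraction
of a sparse signal that a model retains, $q$ is the fraction of the noise that it
retains, and $\rho$ is $\log M$ divided by the number of nonzero coefficients.
With the convention $\infty\cdot0=0$, let
\begin{equation}\label{eq:D}
D(\rho)\triangleq
\begin{cases}
\min_{(x,q)\in\cK_\rho}\{\tau(1-x)^2+q^2\},&\cV=\cW_{a,b},\\[2pt]
\min_{(x,q)\in\cC_\rho}\{\tau(1-x)+q\},&\cV=\WMS,
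\end{cases}
\qquad
c(\cV,\tau)\triangleq\sup_{\rho>0}\rho D(\rho).
\end{equation}

\begin{proposition}\label{prop:const}
For every $\tau\in(0,\infty]$, we have $0<c(\cV,\tau)\le1/e$, and
$c(\cV,\tau)\uparrow c(\cV,\infty)$ as $\tau\to\infty$. Moreover,
\[
c(\WMS,\infty)=\frac1e,\qquad c(\cW,\infty)=\frac1{2e},\qquad
c(\cW_{a,0},\infty)=\max_{0<q\le1}q^2\kl\Bigl(\frac1a,\frac qa\Bigr)
\in\Bigl[\frac1{21a},\frac1{2ea}\Bigr].
\]
If $1\le b\le a$, then $1/[8(a+b)^2]\le c(\cW_{a,b},\infty)\le1/b^2$.
\end{proposition}

\subsection{Fundamental limit}

The following theorem exhibits signals that are hard for every list of a given
size.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:main} holds, $M\to\infty$, and $\log M=o(p)$.
Fix $\rho,\tau\in(0,\infty)$ and put $s=\lceil\rho^{-1}\log M\rceil$. Let $S$ be
a uniformly random subset of $[p]$ of size $s$, independent of $\beps$, and let
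\begin{equation}\label{eq:prior}
\bmu=\sigma\sqrt{\frac{\tau p}{ns}}\ \sum_{j\in S}\bpsi_j\in\mathbb U_\tau .
\end{equation}
Then, for every $\eta>0$,
\[
\inf_{|\cM|\le M}\PP\Bigl\{\min_{\bw\in\cV}L_n(\hat\bmu_{\bw|\cM},\bmu)
\ge\frac{\sigma^2p}{n}\,[D(\rho)-\eta]\Bigr\}\to1 .
\]
\end{theorem}

Since $R_n^*(\bmu)\le\sigma^2s/n$ under \eqref{eq:prior}, the worst-case risk
ratio is at least $[\rho D(\rho)-o(1)]p/\log M$. As an example, take $p=n$,
simplex weights, and $M=n^k$ for a fixed $k$. Then $D(1)>0$, because
$(1,0)\notin\cC_1$. Every weighting rule is therefore inconsistent on some
signals with bounded signal-to-noise ratio and only $\lceil k\log n\rceil$
nonzero coefficients. Adap has risk $O((\log n)^2/n)$ on these signals.

\begin{remark}
The prior \eqref{eq:prior} does not depend on $\cM$, so Theorem~\ref{thm:lower}
also applies to random lists drawn independently of $(S,\beps)$. For
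$\cV=\cW_{a,b}$, the proof uses only that each $\bP_m$ is symmetric with
eigenvalues in $[0,1]$. Hence the bound for averaging remains valid if the list
includes ridge or kernel ridge estimators.
\end{remark}

\subsection{Attainability}\label{sec:attain}

The matching construction rests on a covering property of $0/1$ polytopes.

\begin{proposition}\label{prop:cover}
For every integer $g\ge1$ and every $h\ge0$, there is a set
$\cF\subseteq\{0,1\}^g$ with $|\cF|\le(3g)^{11}e^h$ such that
\[
x\one_S+q\one_{S^c}\in\conv(\cF)
\]
for all nonempty $S\subseteq[g]$ and all $x,q\in[0,1]$ with $|S|\kl(x,q)\le h$.
\end{proposition}

The set $\cF$ is obtained by repeatedly drawing a size uniformly from
$\{0,\ldots,g\}$ and then a uniform subset of that size. Taking $x=q=0$ and
$x=q=1$ shows that $\cF$ contains the vertices $\mathbf 0$ and $\one_{[g]}$.

Suppose that $M\to\infty$ and $\log M=o(p)$. For large $n$, we define a list and
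an estimator in three steps.
\begin{description}
\item[Step 1:] Put $g=\min\{p,\lceil(\log M)^2\rceil\}$ and
$h=\log(M/2)-11\log(3g)$. Split $[p]$ into $g$ groups of size at most $2p/g$.
Each element of the set $\cF$ in Proposition~\ref{prop:cover} specifies a union
of groups, and hence a subset model. Let $\cM^\circ$ consist of these models. If
$\log M\ge p/(\log p)^{3/2}$, add all subset models of size at most
$p/(\log p)^2$. The logarithm of their number is
$O(p\log\log p/(\log p)^2)=o(\log M)$, so $|\cM^\circ|\le M$.

\item[Step 2:] Let $\tilde\theta_j=n^{-1}\bpsi_j^\top\by$,
$\lambda_1=\sqrt{12\log\log p}$, and $\lambda_2=\sqrt{2\log p}$. Let $N$ count
the indices with $\sqrt n|\tilde\theta_j|>\sigma\lambda_1$. Set
$\hat\lambda=\lambda_1$ if $N>p/(\log p)^4$, and $\hat\lambda=\lambda_2$
otherwise. The pilot estimator is
$\tilde\bmu=\sum_j\tilde\theta_j1\{\sqrt n|\tilde\theta_j|>\sigma\hat\lambda\}\bpsi_j$.

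\item[Step 3:] On the list $\cM^\circ$, choose
\begin{equation}\label{eq:crit}
\hat\bw\in\argmin_{\bw\in\cV}\bigl\{\|\by-\bP(\bw)\by\|^2
+2(\by-\tilde\bmu)^\top\bP(\bw)\by\bigr\}.
\end{equation}
\end{description}
Criterion \eqref{eq:crit} has the Mallows form, with the pilot residuals
supplying the penalty in place of $2\sigma^2\tr\bP(\bw)$. Minimizing it is
equivalent to minimizing $\|\bP(\bw)\by-\tilde\bmu\|$. Fitting to a denoised
response is the preconditioning idea of \cite{Paul2008}, and switching thresholds
by a test of sparsity goes back to \cite{DJ1995}.

\begin{theorem}\label{thm:oracle}
Suppose that Assumption~\ref{ass:main} holds, $M\to\infty$, and $\log M=o(p)$.
For every $\tau\in(0,\infty]$,
\[
\Gamma_n(M,\cV,\tau)\sim c(\cV,\tau)\frac p{\log M}.
\]
The list $\cM^\circ$ attains this value. More precisely, uniformly over
$\bmu\in\mathbb U_\tau$,
\begin{equation}\label{eq:approx}
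\min_{\bw\in\cV}R_n(\hat\bmu_{\bw|\cM^\circ},\bmu)
\le[c(\cV,\tau)+o(1)]\frac p{\log M}\,R_n^*(\bmu).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, $p\to\infty$, and $M\to\infty$. For
every $\tau\in(0,\infty]$,
\begin{equation}\label{eq:main}
\Lambda_n(M,\cV,\tau)\sim\max\Bigl\{2\log p,\ c(\cV,\tau)\frac p{\log M}\Bigr\}.
\end{equation}
If $\log M=o(p)$, the estimator of Steps 1--3 attains this value.
\end{theorem}

The list $\cM^\circ$ depends on neither $\tau$ nor $\cV$, and the estimator does
not use $\tau$. The two costs in \eqref{eq:main} combine through a maximum, even
when they have the same order, because they arise at different signals. In that
regime the signals that are hard to approximate have of order $p/\log p$ nonzero
coefficients, and estimating such signals costs a factor of only
$O(\log\log p)$.

\subsection{Implications for MA and MS}

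Proposition~\ref{prop:const} and Theorem~\ref{thm:main} give explicit answers to
Q1 and Q2.

\begin{corollary}\label{cor:simplex}
Under the conditions of Theorem~\ref{thm:main},
\[
\Lambda_n(M,\cW,\infty)\sim\max\Bigl\{2\log p,\ \frac p{2e\log M}\Bigr\}
\sim\Lambda_n(M^2,\WMS,\infty).
\]
In particular, $\Lambda_n(M,\cW,\infty)\sim2\log p$ if and only if
$\liminf(\log M)(\log p)/p\ge1/(4e)$.
\end{corollary}

The first-order equivalence of MS and MA observed by \cite{Peng2025} thus depends
on having a very long list. When $\log M=o(p/\log p)$, the minimax ratio of MS
over $\mathbb U_\infty$ is asymptotically twice that of MA. This does not require
extremely large signals. If $p=o(n)$, the class of means with
$\sum_j\theta_j^2\le1$ eventually contains each $\mathbb U_\tau$ with
$\tau<\infty$. By Proposition~\ref{prop:const}, Corollary~\ref{cor:simplex} then
holds over this class as well.

A bounded relaxation of the simplex changes only the constant. For $\tau=\infty$,
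nonnegative weights of total $a$ give a constant of order $1/a$. Allowing
negative weights of the same total reduces it to order $1/a^2$.

\begin{remark}
For short lists, classical MMA on $\cM^\circ$ is also optimal. Theorem~2 of
\cite{Peng2026} states, in the present setting, that the risk of MMA exceeds
$\min_{\bw\in\cW}R_n(\hat\bmu_{\bw|\cM},\bmu)$ by at most $C\sigma^2M/n$ for all
$\bmu$, with $C$ an absolute constant. Together with \eqref{eq:approx}, this shows
that MMA attains \eqref{eq:main} for $\cV=\cW$ whenever $M\to\infty$ and
$M\log M=o(p)$.
\end{remark}

\section{Hypercube and unrestricted weights}\label{sec:free}

We turn to Q3. Let $\Lambda_n^{\mathrm{sub}}(M,\cV,\tau)$ be defined as in
\eqref{eq:Lambda}, with the first infimum restricted to lists of subset models.

For the upper bound, split $[p]$ into at most $M$ blocks $B_m$ of size at most
$\lceil p/M\rceil$. Take the blocks as the candidate models, with weights
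\begin{equation}\label{eq:block}
\hat w_m=1\Bigl\{\max_{j\in B_m}\sqrt n|\tilde\theta_j|>\sigma\sqrt{2\log p}\Bigr\}.
\end{equation}
This is a block thresholding rule \citep[cf.][]{Cai1999} that tests the largest
coefficient of each block.

\begin{theorem}\label{thm:free}
Suppose that Assumption~\ref{ass:main} holds, $p\to\infty$, and $M\to\infty$. Let
$\cV$ be $[0,1]^M$ or $\R^M$. For every $\tau\in(0,\infty]$,
\[
\Lambda_n^{\mathrm{sub}}(M,\cV,\tau)\sim\max\Bigl\{2\log p,\ \frac pM\Bigr\},
\]
and the rule \eqref{eq:block} attains this value. In particular,
$\Lambda_n^{\mathrm{sub}}(M,\cV,\tau)\sim2\log p$ if and only if
$\liminf 2M(\log p)/p\ge1$.
\end{theorem}

The lower bound allows overlapping subsets and arbitrarily large data-driven
weights of either sign. To first order, none of this freedom improves on disjoint
blocks with weights in $\{0,1\}$. Table~\ref{tab:summary} collects the results.

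\begin{table}[htbp]
\centering
\caption{First-order minimax ratios over $\mathbb U_\infty$ under
Assumption~\ref{ass:main}, as $p,M\to\infty$. The last column gives the smallest
list for which the ratio is $[1+o(1)]2\log p$.}\label{tab:summary}
\medskip
\begin{tabular}{llll}
\toprule
Weights&Candidates&Minimax ratio&Critical size\\
\midrule
Selection&any subspaces&$\max\{2\log p,\ p/(e\log M)\}$&$\log M\sim p/(2e\log p)$\\
Simplex&any subspaces&$\max\{2\log p,\ p/(2e\log M)\}$&$\log M\sim p/(4e\log p)$\\
$[0,1]^M$ or $\R^M$&subset models&$\max\{2\log p,\ p/M\}$&$M\sim p/(2\log p)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and discussion}\label{sec:discuss}

In orthogonal Gaussian regression, an oracle inequality for simplex weights on a
fixed list cannot yield the ratio $2\log p$ unless $\log M$ is at least of order
$p/\log p$. This is so however small its remainder term is. The departure of Adap
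from the simplex is therefore necessary for a short fixed list: with polynomially
many models, the total absolute weight must be unbounded. Once that departure is
made, the number of subset models can be reduced from $p$ to about $p/(2\log p)$.

Our lower bounds concern lists that do not depend on the response. They apply to
screening and search procedures only through the size of the pool from which the
models are drawn. Indeed, sorting the weights of Adap expresses it as a convex
combination of $p+1$ nested models whose order is chosen from the data. The
results thus give a reason for data-driven constructions such as that of
\cite{Cui2026}.

Several questions remain. We have not shown that the lower bound in
Theorem~\ref{thm:free} extends to arbitrary subspaces. The totals $a$ and $b$ in
Section~\ref{sec:bounded} are fixed, so the passage from $p/\log M$ to $p/M$ as
they grow with $n$ is not covered. Finally, our lower bounds hold for every error
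class that contains the Gaussian law, but our estimators have been analyzed only
for Gaussian errors with known variance.

\appendix
\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}

\section{Proof of the results in Section~\ref{sec:bounded}}

\subsection{Preliminaries}

Extend $\bpsi_1/\sqrt n,\ldots,\bpsi_p/\sqrt n$ to an orthonormal basis of
$\R^n$. We express all vectors and matrices in this basis and divide the response
by $\sigma$. The model becomes $\by=\bxi+\bz$ with $\bz\sim N(\mathbf 0,\bI)$,
where $\xi_j=\sqrt n\theta_j/\sigma$ for $j\le p$ and $\xi_j=0$ for $j>p$. Put
\[
\pi_j\triangleq\frac{\xi_j^2}{1+\xi_j^2},\qquad r\triangleq\sum_{j=1}^p\pi_j,
\qquad \ell\triangleq\log M .
\]
The parameter space is $\|\bxi\|^2\le\tau p$, and the risk ratio of an estimator
$\hat\bxi$ is $\E\|\hat\bxi-\bxi\|^2/(\sigma^{-2}+r)$. To prove that this ratio is
at most $[1+o(1)]K$, it suffices to bound the risk by $[1+o(1)]Kr+o(K)$ uniformly
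in $\bxi$.

A combination of subset models $\mathcal I_m$ multiplies $y_j$ by $\gamma_j$,
where $\bgam=\sum_mw_m\one_{\mathcal I_m}\in\R^p$. For non-random weights, its
risk is
\begin{equation}\label{eq:diagrisk}
\sum_{j=1}^p\bigl[\xi_j^2(1-\gamma_j)^2+\gamma_j^2\bigr].
\end{equation}
Below, $C$ denotes an absolute constant whose value may change. The next two
lemmas are versions of standard facts \citep{DJ1994,Foster1994,Johnstone2019}. We
prove them in the forms that we need.

\begin{lemma}\label{lem:uni}
Let $y=\xi+z$ with $z\sim N(0,1)$, and let $\pi=\xi^2/(1+\xi^2)$. For all
sufficiently large $\lambda$ and all $\xi$,
\begin{align}
\xi^2\,\PP(|y|\le\lambda)&\le[1+(\lambda+1)^2]\pi,\label{eq:u1}\\
\E[z^21\{|y|>\lambda\}]&\le2\pi+C\lambda e^{-\lambda^2/2},\label{eq:u2}\\
\PP(|y|>\lambda)&\le2\pi+C\lambda^{-1}e^{-\lambda^2/2}.\label{eq:u3}
\end{align}
For $|\xi|\le\lambda/2$, the factor $2$ in \eqref{eq:u2} and \eqref{eq:u3} can be
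replaced by a function of $\lambda$ that tends to zero as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
On $\{|y|\le\lambda\}$ we have $|\xi|\le\lambda+|z|$. Hence
$(1+\xi^2)\PP(|y|\le\lambda)\le1+(\lambda+1)^2$, which gives \eqref{eq:u1}. If
$|\xi|\le1/\lambda$, then $|y|>\lambda$ implies $|z|>\lambda-1/\lambda$, and the
Gaussian tail bounds give the last terms of \eqref{eq:u2} and \eqref{eq:u3}. If
$1/\lambda<|\xi|\le\lambda/2$, both left sides are at most
$C\lambda e^{-\lambda^2/8}\le C\lambda(1+\lambda^2)e^{-\lambda^2/8}\pi$. If
$|\xi|>\lambda/2$, both are at most $1\le2\pi$.
\end{proof}

\begin{lemma}\label{lem:2logp}
Let $p\to\infty$ and $\tau\in(0,\infty]$. The minimax risk ratio over
$\mathbb U_\tau$, among all estimators, is at least $[1-o(1)]2\log p$.
\end{lemma}

\begin{proof}
Fix an integer $k$ and $\eta\in(0,1)$. Take $k$ disjoint blocks of
$p'=\lfloor p/k\rfloor$ coordinates. Independently in each block, set one
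uniformly chosen coefficient to $t=(1-\eta)\sqrt{2\log p'}$. Set all other
coefficients to zero. Then $r\le k$, and $\|\bxi\|^2\le\tau p$ for large $p$.

Within a block, the posterior probability of location $j$ is proportional to
$e^{ty_j}$. At the true location $j_0$ it is at most
$\exp\{t(t+z_{j_0}-\max_{j\ne j_0}z_j)\}$, the maximum being over the block. This
tends to zero in probability, because that maximum is
$[1+o_P(1)]\sqrt{2\log p'}$. The posterior mean of $\xi_{j_0}$ is therefore
$o_P(t)$, and the Bayes risk is at least $[1-o(1)]kt^2$. Divide by
$\sigma^{-2}+k$, and then let $k\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}

The set $\cC_\rho$ is convex and contains the origin, so
$\cC_\rho\subseteq\cK_\rho$. Also, $(1,q)\in\cC_\rho$ if and only if
$e^{-\rho}\le q\le1$. Hence $D(\rho)\le e^{-\rho}$ in all cases, and
$c(\cV,\tau)\le1/e$. For $\tau=\infty$, we get $D(\rho)=e^{-\rho}$ for $\WMS$ and
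$D(\rho)=e^{-2\rho}$ for $\cW$. This gives the constants $1/e$ and $1/(2e)$.

By Pinsker's inequality, $|x-q|\le(a+b)\sqrt{\rho/2}$ on $\cK_\rho$. By the
Cauchy--Schwarz inequality, $\tau(1-x)^2+q^2\ge(1-x+q)^2/(1+\tau^{-1})$. Taking
$\rho=1/[2(a+b)^2]$ gives
\[
c(\cW_{a,b},\tau)\ge\frac1{8(1+\tau^{-1})(a+b)^2}>0 .
\]
Positivity for $\WMS$ follows from $c(\WMS,\tau)\ge c(\cW,\tau)$.

For fixed $\rho$, the value $D(\rho)$ is nondecreasing in $\tau$ and at most one.
As $\tau\to\infty$, every limit point of the minimizers therefore has $x=1$. By
compactness, $D(\rho)$ increases to its value at $\tau=\infty$. Exchanging the
suprema over $\rho$ and $\tau$ proves $c(\cV,\tau)\uparrow c(\cV,\infty)$.

For $b=0$ and $0<q\le1$, we have $(1,q)\in\cK_\rho$ if and only if
$\kl(1/a,q/a)\le\rho$. The left side decreases continuously from $\infty$ to $0$
on $(0,1]$, which gives the stated formula. The two bounds follow from
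\[
\log(1/q)-(1-q)\le a\kl(1/a,q/a)\le\log(1/q),
\]
taking $q=1/2$ for the lower one. Finally, let $1\le b\le a$ and
$\rho\ge b^{-2}$. The points $(\frac12\pm\frac1{2b},\frac12)$ lie in $\cC_\rho$,
since $\kl(x,1/2)\le4(x-1/2)^2$. Thus
$(1,0)\in b\,\cC_\rho-b\,\cC_\rho\subseteq\cK_\rho$ and $D(\rho)=0$. As $D\le1$
everywhere, the constant is at most $b^{-2}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof shows that, under the prior, every candidate is described by two
averages of its diagonal entries. We first bound the effect of the off-diagonal
entries, then locate the two averages, and finally bound the loss.

\subsubsection{The off-diagonal entries}

The following lemma uses decoupling by a random partition, as in
\cite{Bourgain1987}. When $s/p\to0$, its bound decays faster than any exponential
in $s$. This is why general subspaces do no better than subset models.

\begin{lemma}\label{lem:off}
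Let $\bA$ be a $p\times p$ matrix of operator norm at most one, and let $S$ be a
uniform subset of $[p]$ of size $s$. If $0<\delta<1$ and $2s\le\delta^2p$, then
\[
\PP\Bigl(\Bigl|\sum_{j,k\in S,\ j\ne k}A_{jk}\Bigr|>8\delta s\Bigr)
\le4^s\Bigl(\frac{2s}{\delta^2p}\Bigr)^{\delta^2s}.
\]
\end{lemma}

\begin{proof}
Generate $S$ by drawing $j_1,\ldots,j_s$ without replacement. For
$J\subseteq[s]$, put $Z_J=\sum_{i\in J}\sum_{l\notin J}A_{j_ij_l}$. Each ordered
pair $i\ne l$ occurs for one quarter of the sets $J$. The sum in the lemma thus
equals $4\cdot2^{-s}\sum_JZ_J$.

Fix $J$ and condition on $(j_l)_{l\notin J}$. The vector
$\bff=\bA\sum_{l\notin J}\be_{j_l}$ satisfies $\|\bff\|^2\le s$, and
$Z_J=\sum_{i\in J}f_{j_i}$. The set $F=\{j:|f_j|>\delta\}$ has at most
$s/\delta^2$ elements. Given any of the other draws, each remaining draw falls in
$F$ with probability at most $|F|/(p-s)\le\beta\triangleq2s/(\delta^2p)\le1$. So
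the probability that more than $\delta^2s$ of them fall in $F$ is at most
$2^s\beta^{\delta^2s}$. Outside this event, the Cauchy--Schwarz inequality gives
\[
|Z_J|\le\delta s+\sqrt{\delta^2s}\,\|\bff\|\le2\delta s .
\]
A union bound over the $2^s$ sets $J$ completes the proof.
\end{proof}

\subsubsection{Two numbers for each candidate}

Under the prior, $\bxi=\sqrt{\tau p/s}\,\one_S$. We have $s\to\infty$, $s=o(p)$,
and $M\le e^{\rho s}$. All probability bounds below are uniform in $\cM$. Define
\[
x_m=\frac1s\sum_{j\in S}(\bP_m)_{jj},\qquad q_m=\frac1p\sum_{j=1}^p(\bP_m)_{jj}.
\]
Here $x_m$ is the mean of a sample drawn without replacement from $p$ numbers in
$[0,1]$ with mean $q_m$. By Theorems~1 and~4 of \cite{Hoeffding1963},
$\PP(x_m\ge x)\le e^{-s\kl(x,q_m)}$ for $x\ge q_m$, and the same bound holds for
$\PP(x_m\le x)$ when $x\le q_m$. Hence
$\PP\{s\kl(x_m,q_m)>t\}\le2e^{-t}$ for $t>0$. With probability at least
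$1-2e^{-\sqrt s}$, we therefore have
\begin{equation}\label{eq:inC}
(x_m,q_m)\in\cC_{\rho_n}\ \text{ for all }m,\qquad\rho_n\triangleq\rho+s^{-1/2}.
\end{equation}

Apply Lemma~\ref{lem:off} to the leading $p\times p$ block of each $\bP_m$. For
every fixed $\delta$, we have
$e^{\rho s}4^s[2s/(\delta^2p)]^{\delta^2s}\to0$. Thus
\begin{equation}\label{eq:signal}
\max_m|\bxi^\top\bP_m\bxi-\tau px_m|=o_P(p).
\end{equation}

Write $\bz=\bu+\bv$, where $\bu$ is supported on the first $p$ coordinates and
$\bv$ on the others. Given $S$, the variables $\bxi^\top\bP_m\bz$ and
$\bu^\top\bP_m\bxi$ are centered normal with variance at most $\tau p$. Given
$\bu$, the variable $\bu^\top\bP_m\bv$ is centered normal with variance at most
$\|\bu\|^2=p+o_P(p)$. The maxima over $m$ of their absolute values are therefore
$O_P(\sqrt{p\ell})=o_P(p)$.

The variable $\bu^\top\bP_m\bu$ is a sum of $p$ independent $\chi_1^2$ variables
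with coefficients in $[0,1]$ that total $pq_m$. Lemma~1 of \cite{Laurent2000}
gives
\[
\PP\bigl(|\bu^\top\bP_m\bu-pq_m|>2\sqrt{pt}+2t\bigr)\le2e^{-t}.
\]
Taking $t=2\ell$ shows that $\max_m|\bu^\top\bP_m\bu-pq_m|=o_P(p)$. Combining
these bounds, we obtain, uniformly in $m$,
\begin{equation}\label{eq:two}
\bxi^\top\bP_m\by=\tau px_m+o_P(p),\qquad \bu^\top\bP_m\by=pq_m+o_P(p).
\end{equation}

\subsubsection{Completing the proof}

Let $\bw\in\cW_{a,b}$ and $(x,q)=\sum_mw_m(x_m,q_m)$. On the event
\eqref{eq:inC}, this point lies in $\cK_{\rho_n}$. Since $\sum_m|w_m|\le a+b$,
the relations \eqref{eq:two} hold for $\bP(\bw)$ and $(x,q)$, uniformly in $\bw$.
Put $\bff=q\bu-(1-x)\bxi$. Using $\|\bxi\|^2=\tau p$, $\|\bu\|^2=p+o_P(p)$, and
$\bu^\top\bxi=o_P(p)$, we find, uniformly in $\bw$,
\[
\|\bP(\bw)\by-\bxi\|^2\ge2\bff^\top[\bP(\bw)\by-\bxi]-\|\bff\|^2
=p[\tau(1-x)^2+q^2]+o_P(p).
\]
For selection, we use that $\bP_m$ is a projection. By \eqref{eq:signal} and
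$\bv^\top\bP_m\bv\ge0$, uniformly in $m$,
\[
\|\bP_m\by-\bxi\|^2=\bxi^\top(\bI-\bP_m)\bxi+\bz^\top\bP_m\bz
\ge p[\tau(1-x_m)+q_m]+o_P(p).
\]
In both cases the minimum loss is at least $pD(\rho_n)+o_P(p)$. The compact sets
$\cC_{\rho'}$ decrease to $\cC_\rho$ as $\rho'\downarrow\rho$, and the objectives
in \eqref{eq:D} are continuous for $\tau<\infty$. Hence $D(\rho_n)\to D(\rho)$.
Multiplying by $\sigma^2/n$ returns to the original scale.\qed

\subsection{Proof of Proposition~\ref{prop:cover}}

Identify subsets of $[g]$ with their indicator vectors. Let $\nu$ be the
probability measure on $\{0,1\}^g$ given by
$\nu(\{T\})=[(g+1)\binom g{|T|}]^{-1}$.

\subsubsection{Reduction to integer counts}

Fix $S,x,q$ as in the proposition, and put $s=|S|$ and $s'=g-s$. If $s'=0$, terms
involving $S^c$ are omitted. For an integer $k\ge0$ and real $i\in[0,k]$, let
\[
H_k(i)=i\log\frac ki+(k-i)\log\frac k{k-i},\qquad H_k(0)=H_k(k)=0 .
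\]
Define $J(i,l)=H_g(i+l)-H_s(i)-H_{s'}(l)$. With $\bar q=(sx+s'q)/g$, expanding
the logarithms gives
\[
J(sx,s'q)=s\kl(x,q)-g\kl(\bar q,q)\le h .
\]
(If $q\in\{0,1\}$, then $x=q$ and all terms vanish.)

The function $H_k$ is concave, symmetric about $k/2$, and zero at the endpoints.
For $0<|i-i'|=\delta\le1$, it follows that
\[
|H_k(i)-H_k(i')|\le H_k(\delta)\le\delta\log(ek/\delta)\le\log(ek).
\]
Rounding each of $sx$ and $s'q$ up or down thus changes $J$ by at most
$4\log(eg)$. The pair $(sx,s'q)$ is a convex combination of its roundings. So it
suffices that $\conv(\cF)$ contain every point
\begin{equation}\label{eq:lattice}
\bgam=\frac is\one_S+\frac l{s'}\one_{S^c}
\quad\text{with integers $i,l$ such that }J(i,l)\le h+4\log(eg).
\end{equation}

\subsubsection{Half-space probabilities}

For a point \eqref{eq:lattice}, let
$\mathcal O=\{T:|T\cap S|=i,\ |T\setminus S|=l\}$. The standard bounds
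$e^{H_k(i)}/(k+1)\le\binom ki\le e^{H_k(i)}$ give
\[
\nu(\mathcal O)=\frac{\binom si\binom{s'}l}{(g+1)\binom g{i+l}}
\ge(g+1)^{-3}e^{-J(i,l)}.
\]
Consider the group generated by a cyclic shift of $S$ and a cyclic shift of
$S^c$. It splits $\mathcal O$ into orbits of size at most $g^2$, and the average
of each orbit is $\bgam$. A closed half-space that contains $\bgam$ must
therefore contain a point of every orbit. Since $\nu$ is constant on
$\mathcal O$, the half-space has mass at least
\[
g^{-2}\nu(\mathcal O)\ge g^{-2}(g+1)^{-3}(eg)^{-4}e^{-h}
\ge\varepsilon\triangleq(3g)^{-9}e^{-h}.
\]

\subsubsection{Completing the proof}

Half-spaces in $\R^g$ have Vapnik--Chervonenkis dimension $g+1$. By Sauer's
lemma, they cut out at most $(2^g+1)^{g+1}\le2^{(g+1)^2}$ subsets of $\{0,1\}^g$.
Draw $\lceil(g+1)^2/\varepsilon\rceil\le(3g)^{11}e^h$ independent points from
$\nu$. The probability that they miss some half-space of mass at least
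$\varepsilon$ is at most $2^{(g+1)^2}e^{-(g+1)^2}<1$. Let $\cF$ be a sample that
misses none. If a point \eqref{eq:lattice} were outside $\conv(\cF)$, some closed
half-space would contain it and be disjoint from $\cF$. This is impossible,
because that half-space has mass at least $\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{sec:pforacle}

Write $c=c(\cV,\tau)$.

\subsubsection{Lower bound}

Let $\tau<\infty$ and fix $\rho$. Under the prior \eqref{eq:prior}, we have
$r\le s\sim\ell/\rho$. By Theorem~\ref{thm:lower}, for every list there is a
signal in the support of the prior for which
\[
\frac{\E\min_{\bw\in\cV}\|\bP(\bw)\by-\bxi\|^2}{\sigma^{-2}+r}
\ge[\rho D(\rho)-o(1)]\frac p\ell .
\]
The numerator is a lower bound for the risk of both non-random and data-driven
weights. Since $\rho$ is arbitrary,
\begin{equation}\label{eq:bothlower}
\min\{\Gamma_n(M,\cV,\tau),\Lambda_n(M,\cV,\tau)\}\ge[c-o(1)]\frac p\ell .
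\end{equation}
For $\tau=\infty$, apply this with finite $\tau$ and use
$\mathbb U_\tau\subset\mathbb U_\infty$ and Proposition~\ref{prop:const}.

\subsubsection{Upper bound}

In Step 1 we have $h\sim\ell$ and $g/\ell\to\infty$. Fix $\eta>0$, and let
$I=\{j:\xi_j^2\ge1/\eta\}$ and $s=|I|$. Then
\begin{equation}\label{eq:split}
s\le(1+\eta)r,\qquad\sum_{j\notin I}\xi_j^2\le(1+\eta^{-1})r .
\end{equation}
If $s=0$, the null model has risk at most $(1+\eta^{-1})r=o(p/\ell)r$.

Otherwise, let $\bar I$ be the union of the groups that meet $I$. There are at
most $s$ such groups, so $|\bar I|\le2sp/g$. Let $(x,q)$ attain $D(h/s)$, and put
$\bgam=x\one_{\bar I}+q\one_{\bar I^c}$. If $\tau=\infty$, then $x=1$. In all
cases, $D(h/s)\le cs/h$ by the definition of $c$.

For $\cV=\cW_{a,b}$, write $(x,q)=a(x',q')-b(x'',q'')$ with both points in
$\cC_{h/s}$. Applying Proposition~\ref{prop:cover} to each of them shows that
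$\bgam$ is produced by some $\bw\in\cW_{a,b}$ on $\cM^\circ$. Both $|\gamma_j|$
and $|1-\gamma_j|$ are at most $a+b$. By \eqref{eq:diagrisk} and
\eqref{eq:split}, the risk is at most
\begin{equation}\label{eq:approx2}
pD(h/s)+(a+b)^2\Bigl[(1+\eta^{-1})r+\frac{2sp}g\Bigr]
\le[(1+\eta)c+o(1)]\frac p\ell\,r .
\end{equation}

For $\cV=\WMS$, Proposition~\ref{prop:cover} gives
$\bgam=\sum_mw_m\one_{\mathcal I_m}$ with $\bw\in\cW$. The smallest risk of a
single model is at most the $\bw$-average of the single-model risks. This average
equals $\sum_j[\xi_j^2(1-\gamma_j)+\gamma_j]$, which obeys \eqref{eq:approx2}
with $a+b$ replaced by one.

The $o(1)$ terms do not depend on $\bxi$, and $\eta$ is arbitrary. This proves
\eqref{eq:approx} and the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection, $L\triangleq\log p$ and $K\triangleq\max\{2L,cp/\ell\}$.

\subsubsection{The pilot estimator}

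Let $\tilde\bxi$ be the pilot of Step 2 in the normalized coordinates.

\begin{lemma}\label{lem:pilot}
As $p\to\infty$, the following statements hold uniformly in $\bxi$.
\begin{enumerate}
\item[(i)] $\E\|\tilde\bxi-\bxi\|^2\le[2+o(1)]Lr+C\sqrt L$ and
$\E\|\tilde\bxi-\bxi\|^4\le Cp^2L^2$.
\item[(ii)] If $r\ge p/L^3$, then $\E\|\tilde\bxi-\bxi\|^2\le Cr\log L$.
\item[(iii)] If $r<p/L^3$, then $\tilde\bxi$ has more than $p/L^2$ nonzero
coordinates with probability at most $2^{-p/L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $p$ large enough that $\lambda_1\le\lambda_2$. Let $\hat\bxi^{(k)}$ be hard
thresholding at $\lambda_k$, and let $Q_k$ be its risk. Since
$e^{-\lambda_1^2/2}=L^{-6}$ and $e^{-\lambda_2^2/2}=1/p$, Lemma~\ref{lem:uni}
gives
\[
Q_1\le C(r\log L+p/L^5),\qquad Q_2\le[2+o(1)]Lr+C\sqrt L,\qquad
\E N\le2r+Cp/L^6 .
\]
The count $N$ is a sum of independent indicators, so the Chernoff bound gives
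$\PP(N\ge t)\le2^{-t}$ for $t\ge6\E N$. The support of $\tilde\bxi$ has size at
most $N$, and (iii) follows.

Always $|\tilde\xi_j-\xi_j|\le\lambda_2+|z_j|$, which gives the fourth-moment
bound in (i). If $r\le p/L^5$, then $\PP(N>p/L^4)\le2^{-p/L^4}$. By the
Cauchy--Schwarz inequality, the risk of the pilot is then at most $Q_2+o(1)$. If
$r>p/L^5$, its risk is at most $Q_1+Q_2$, and $Q_1=o(L)r$. This proves (i).

Finally, $\tilde\bxi$ differs from $\hat\bxi^{(1)}$ in at most $p/L^4$
coordinates, and by at most $\lambda_2$ in each. Hence
$\|\tilde\bxi-\hat\bxi^{(1)}\|^2\le2p/L^3$, and (ii) follows from the bound on
$Q_1$.
\end{proof}

\subsubsection{Risk of the proposed estimator}

Assume that $\ell=o(p)$, and put $\hat\bxi=\bP(\hat\bw)\by$. The criterion in
\eqref{eq:crit} differs from the squared distance between $\bP(\bw)\by$ and the
pilot by a term free of $\bw$. The triangle inequality thus gives
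\begin{equation}\label{eq:triangle}
\|\hat\bxi-\bxi\|\le\|\bP(\bw)\by-\bxi\|+2\|\tilde\bxi-\bxi\|
\qquad\text{for all }\bw\in\cV .
\end{equation}

Suppose first that $\ell<p/L^{3/2}$ or $r\ge p/L^3$. In the former case
$L=o(K)$, and we use Lemma~\ref{lem:pilot}(i). In the latter case we use
Lemma~\ref{lem:pilot}(ii). Either way, the pilot has risk $o(K)(1+r)$. Apply
Minkowski's inequality to \eqref{eq:triangle}, with the non-random weights from
\eqref{eq:approx}. This yields
\begin{equation}\label{eq:goal}
\E\|\hat\bxi-\bxi\|^2\le[1+o(1)]Kr+o(K).
\end{equation}

Now suppose that $\ell\ge p/L^{3/2}$ and $r<p/L^3$. Let $\mathcal A$ be the event
that the support of $\tilde\bxi$ has size at most $p/L^2$. On $\mathcal A$, the
pilot is the least squares fit of a model in $\cM^\circ$. Every single-model fit
is produced by weights in $\cV$, because $a\ge1$ and $\cM^\circ$ contains the
null model. Hence $\hat\bxi=\tilde\bxi$ on $\mathcal A$.

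Using the full model $[p]$ in \eqref{eq:triangle} gives
$\E\|\hat\bxi-\bxi\|^4\le Cp^2L^2$. By Lemma~\ref{lem:pilot}(iii) and the
Cauchy--Schwarz inequality, $\mathcal A^c$ contributes $o(1)$ to the risk.
Lemma~\ref{lem:pilot}(i) now gives \eqref{eq:goal} in this case as well.

\subsubsection{Completing the proof}

When $\ell=o(p)$, the upper bound is \eqref{eq:goal}, and the lower bound follows
from \eqref{eq:bothlower} and Lemma~\ref{lem:2logp}. For a general sequence, we
may pass to subsequences, and it remains to treat $\ell>p/\sqrt L$. Then $K=2L$
for large $p$, and Lemma~\ref{lem:2logp} gives the lower bound. The upper bound
follows by using only $\lfloor\exp(p/\sqrt L)\rfloor$ models.\qed

\section{Proof of the results in Section~\ref{sec:free}}

We keep the normalization of the previous section. Only the first $p$ coordinates
enter the loss of a combination of subset models.

\subsection{Lower bound in Theorem~\ref{thm:free}}

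Put $d=p/M$. By Lemma~\ref{lem:2logp}, it suffices to prove the bound
$[1-o(1)]d$ when $d\ge\log p$. Let $\mathcal L\subseteq\R^p$ be the span of the
indicator vectors of the candidate subsets, so that $\dim\mathcal L\le M$.

Fix an integer $s$. Let $S$ be a uniform subset of $[p]$ of size $s$, independent
of $\bz$, and set $\bxi=t\one_S$ with $t^2=d\sqrt M$. Then $r\le s$, and
$\|\bxi\|^2=sp/\sqrt M\le\tau p$ for large $n$. Whatever the weights, the loss is
at least $\inf_{\bgam\in\mathcal L}G(\bgam)$, where
\[
G(\bgam)=\sum_{j\in S}[\gamma_j(t+z_j)-t]^2+\sum_{j\notin S}\gamma_j^2z_j^2 .
\]
The minimizing $\bgam$ can exploit small values of $|z_j|$. To account for this,
we count dimensions in a subspace that depends on the noise.

\subsubsection{Leverages of a random subspace}

Almost surely, all $z_j$ are nonzero. Let $\bPi$ be the projection onto
$\{(\gamma_jz_j)_{j\le p}:\bgam\in\mathcal L\}$, so that $\tr\bPi\le M$. Define
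\[
\alpha_j=\inf\Bigl\{\sum_{k\ne j}\gamma_k^2z_k^2:\ \bgam\in\mathcal L,\ \gamma_j=1\Bigr\}
\in[0,\infty],
\]
which is independent of $z_j$. The entry $\Pi_{jj}$ is the largest squared $j$-th
coordinate of a vector of norm at most one in the range of $\bPi$. Hence
$\Pi_{jj}=z_j^2/(z_j^2+\alpha_j)$. For finite $\alpha_j$, the Cauchy--Schwarz
inequality gives
\[
\E(\Pi_{jj}\mid\alpha_j)\ge
\frac{(\E z_j^2)^2}{\E[z_j^2(z_j^2+\alpha_j)\mid\alpha_j]}=\frac1{3+\alpha_j},
\]
and the resulting bound is trivial for $\alpha_j=\infty$. Summing over $j$,
\begin{equation}\label{eq:lev}
\frac1p\sum_{j=1}^p\E\frac1{3+\alpha_j}\le\frac1d .
\end{equation}

Let $\chi_j=1\{\alpha_j\ge\sqrt d,\ |z_j|\ge M^{-1/4}\}$ and $v_j=\chi_j/z_j$.
Put $Q=\sum_{j,k\in S}v_jv_k\Pi_{jk}\ge0$. We have
\[
v_j^2\Pi_{jj}=\frac{\chi_j}{z_j^2+\alpha_j}\le\frac{1+3/\sqrt d}{3+\alpha_j},
\qquad
\sum_{j\ne k}v_jv_k\Pi_{jk}\le\sum_{j=1}^pv_j^2\le p\sqrt M .
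\]
The set $S$ contains a given index with probability $s/p$, and any given pair
with the same probability, which is at most $s^2/p^2$. By \eqref{eq:lev},
\begin{equation}\label{eq:EQ}
\E Q\le\Bigl(1+\frac3{\sqrt d}\Bigr)\frac sd+\frac{s^2}{d\sqrt M}=[1+o(1)]\frac sd .
\end{equation}

\subsubsection{Completing the proof}

Let $\mathcal A$ be the event that $\chi_j=1$ and $|z_j|\le d^{1/4}$ for all
$j\in S$. By \eqref{eq:lev} and Markov's inequality,
$p^{-1}\sum_j\PP(\alpha_j<\sqrt d)\le(3+\sqrt d)/d$. Since $s$ is fixed and
$d,M\to\infty$, it follows that $\PP(\mathcal A)\to1$.

Work on $\mathcal A$, and let $\bgam\in\mathcal L$ satisfy $G(\bgam)\le2sd$. For
$j\in S$, we have $|\gamma_j(t+z_j)-t|\le\sqrt{2sd}=o(t)$ and $|z_j|=o(t)$. Hence
$\gamma_j=1+o(1)$, with a non-random bound on the error. In particular,
$\sum_{j\in S}\gamma_j^2z_j^2=O(\sqrt d)$.

The vector $(\gamma_jz_j)_{j\le p}$ lies in the range of $\bPi$. Its inner
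product with $\sum_{j\in S}v_j\be_j$ equals $\sum_{j\in S}\gamma_j$, and the
projection of the latter vector has squared norm $Q$. Therefore
\[
2d\sum_{j\in S}\gamma_j\le2d\sqrt Q\,\Bigl(\sum_{j=1}^p\gamma_j^2z_j^2\Bigr)^{1/2}
\le d^2Q+\sum_{j=1}^p\gamma_j^2z_j^2\le d^2Q+G(\bgam)+O(\sqrt d).
\]
Thus $G(\bgam)\ge[2-o(1)]sd-d^2Q$. This inequality is also true when
$G(\bgam)>2sd$, so on $\mathcal A$ it holds for all $\bgam\in\mathcal L$. By
\eqref{eq:EQ},
\[
\E\inf_{\bgam\in\mathcal L}G(\bgam)\ge[2-o(1)]sd\,\PP(\mathcal A)-d^2\E Q
\ge[1-o(1)]sd,
\]
uniformly over the lists. Divide by $\sigma^{-2}+s$, and then let $s\to\infty$.
\qed

\subsection{Upper bound in Theorem~\ref{thm:free}}

Now put $d=\lceil p/M\rceil$, $\lambda=\sqrt{2\log p}$, and
$K=\max\{d,\lambda^2\}$. Then $K\sim\max\{p/M,2\log p\}$. For a block $B$, let
$r_B=\sum_{j\in B}\pi_j$, and let $\mathcal A$ be the event that its weight in
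\eqref{eq:block} equals one. The loss on the block is
\[
\|\bz_B\|^21_{\mathcal A}+\sum_{j\in B}\xi_j^21_{\mathcal A^c},
\]
where $\bz_B=(z_j)_{j\in B}$. By \eqref{eq:u1}, every $j\in B$ satisfies
\begin{equation}\label{eq:bias}
\xi_j^2\,\PP(\mathcal A^c)\le[1+o(1)]K\pi_j .
\end{equation}

Suppose first that $|\xi_j|\le\lambda/2$ for all $j\in B$. A union bound, the
independence of the coordinates, and the last statement of Lemma~\ref{lem:uni}
give
\[
\E[\|\bz_B\|^21_{\mathcal A}]\le\sum_{j\in B}\E[(z_j^2+d)1\{|y_j|>\lambda\}]
\le o(K)r_B+C\frac{|B|}p\Bigl(\lambda+\frac d\lambda\Bigr).
\]
Together with \eqref{eq:bias}, the risk on the block is at most
$[1+o(1)]Kr_B+C(|B|/p)(\lambda+d/\lambda)$.

Suppose next that $|\xi_k|>\lambda/2$ for some $k\in B$, so that $\pi_k=1-o(1)$.
On $\mathcal A^c$ we have $|\xi_k|\le\lambda+|z_k|$. Hence
\begin{align*}
\E[\|\bz_B\|^21_{\mathcal A}+\xi_k^21_{\mathcal A^c}]
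&\le\E\max\{\|\bz_B\|^2,(\lambda+|z_k|)^2\}\\
&\le K+\E\bigl|\|\bz_B\|^2-|B|\bigr|+\E(2\lambda|z_k|+z_k^2)\\
&\le K+\sqrt{2d}+2\lambda+1=[1+o(1)]K\pi_k .
\end{align*}
Adding \eqref{eq:bias} for $j\ne k$ bounds the risk on the block by
$[1+o(1)]Kr_B$.

All $o(1)$ terms are uniform in the block and in $\bxi$. Summing over the blocks,
the total risk is at most
$[1+o(1)]Kr+C(\lambda+d/\lambda)=[1+o(1)]Kr+o(K)$.\qed

\end{document}
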